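# The Limits of Random Block Assembly in RAC-ADMM for Binary Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomly assembled cyclic ADMM (RAC-ADMM) of Mihić, Zhu and Ye splits the variables into $p$ new random blocks in every sweep. On binary problems it solves each block exactly and leaves local optima by random perturbation. We determine its worst-case solution quality for fixed $p$ and $n\to\infty$, on quadratic objectives in $\pm1$ variables with no linear term.

First, in expectation random assembly recovers a fraction $1/(2p-1)$ of the optimal gain over a random point. Second, perturbation cannot improve this constant. There are bounded-degree weighted graphs on which, from a uniformly random start, $e^{\Omega(n)}$ sweeps with random flips of adaptively chosen sizes do not beat it by any fixed $\epsilon>0$. The same holds for Max-Bisection with every penalty parameter and zero initial multiplier. The best grouping of variables, chosen before each perturbation is drawn, has the constant $1/(p-1)$.

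For Max-Cut with nonnegative weights, the approximation ratio from a worst-case start is exactly $p/(2p-1)$ without perturbation, and perturbation adds less than $9/(4p^2)$. For $p=4$, the value used in the original experiments, the ratio lies between $4/7$ and $5/8$.

## 1 Introduction

We study the binary quadratic model

$$
\max_{x\in\{-1,1\}^n}\ F(x)=-\sum_{u<v}w_{uv}x_ux_v \tag{1}
$$

with real weights $w_{uv}$. Let $F^*$ be its optimal value and let $W=\sum_{u<v}|w_{uv}|$. A uniformly random point has expected value zero, so $F(x)/F^*$ is the fraction of the possible improvement that $x$ achieves. We call it the *gain ratio*; it is the measure used in [3].

For $w\ge0$, problem (1) is Max-Cut with $\mathrm{Cut}(x)=(W+F(x))/2$, and we call $\mathrm{Cut}(x)/\mathrm{Cut}^*$ the *cut ratio*. Adding the constraint $e^Tx=0$ gives Max-Bisection.

Mihić, Zhu and Ye [11] introduced RAC-ADMM, building on randomly permuted ADMM (RP-ADMM) [12] and on the decomposition method of [10]. Their theory concerns continuous problems, but many of their experiments are binary. Their solver for that case, RACQP-MIP, passes each block of $n/p$ variables to an exact solver. When progress stops, it flips a random set of variables in the best known point and continues. With $p=4$ it comes within about 1.5% of the best known Gset cuts on average. They attribute its success on binary problems to the reassembly of blocks, and they propose smart grouping as a direction for improvement. This raises the question of how much reassembly, perturbation and grouping can each guarantee.

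For continuous quadratics, the advantage of fresh random blocks over a fixed partition was analyzed in [13, 9]. For binary problems, solving large sub-problems is also the basis of hybrid solvers such as [2], but less is proved. Every single-flip local optimum has $F\ge0$, which gives cut ratio $1/2$, and the divide-and-conquer method of [14] has the same guarantee.

The closest lower bounds we know are due to Khanna, Motwani, Sudan and Vazirani [6]. They give MAX 2-SAT instances with poor local optima even for Hamming neighborhoods of linear radius. A poor local optimum does not limit RACQP-MIP, however, because a perturbation can erase it completely. Moreover, random induced subgraphs of dense or high-degree regular graphs retain the Max-Cut value [5, 1]. One might therefore expect an exact solve on $n/p$ variables, started from a random point, to reveal a near-optimal solution.

We have two aims. The first is to prove a guarantee for random assembly, by a short averaging argument. The second, and main, aim is to construct instances that attain this guarantee and on which one sweep undoes a perturbation of *any* size. Table 1 lists the resulting constants.

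| Blocks | Gain ratio, with or without perturbation | Cut ratio, no perturbation | Upper bound on cut ratio with perturbation |
|---|---|---|---|
| Fixed before the instance | $0$ | $1/2$ | $1/2$ |
| Randomly assembled | $\frac1{2p-1}$ | $\frac p{2p-1}$ | $\min\{\frac{p+1}{2p},\frac{p^2+p+8}{2p^2+p+6}\}$ |
| Best guided grouping | $\frac1{p-1}$ | $\frac p{2p-2}$ | $\frac{p+2}{2p}$ |

*Table 1: Worst-case ratios over instances and starting points with $F\ge0$. Here $p$ is fixed, $n\to\infty$, and the number of sweeps tends to infinity but is $e^{o(n)}$. The guarantees use an initial stretch of unperturbed sweeps.*

Section 2 describes the algorithm and proves the guarantees. Section 3 gives the matching lower bounds and treats Max-Bisection and fixed blocks. Section 4 sharpens the bounds on the cut ratio, and Section 5 summarizes.

## 2 RAC-ADMM for Binary Problems

In this section we describe a family of runs that contains RACQP-MIP, and then bound the quality of their output from below.

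### 2.1 The algorithm

Let $n=ps$ with $p,s\ge2$. Problem (1) has no multiplier, so a sweep of RAC-ADMM is a sweep of exact block maximization. Given $x^0$, round $k=1,2,\dots$ is

$$
\left\{\begin{array}{l}
\text{Choose } x\in\{x^0,\dots,x^{k-1}\}\text{ and } r\in\{0,\dots,n\}.\\
\text{Flip a uniformly random set of } r \text{ coordinates of } x \text{ to obtain } z.\\
\text{Take an ordered partition } B_1,\dots,B_p \text{ into blocks of size } s.\\
\text{Starting from } z, \text{ maximize } F \text{ over } B_1,\text{ then } B_2,\dots,\text{ then } B_p,\text{ to obtain } x^k.
\end{array}\right. \tag{2}
$$

The choices of $x$ and $r$, and the breaking of ties, may depend in any way on the instance and the past. We distinguish two kinds of run.

- In a **random run** the partition is uniform and independent of everything else. A round may also reuse the point $z$ of an earlier round with a fresh partition.
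- In a **guided run** the partition is arbitrary. It is chosen together with $x$ and $r$, before the flipped set is drawn. This includes any smart grouping computed from the instance, at any computational cost.

A run is *unperturbed* if always $x=x^{k-1}$ and $r=0$. A point is *visited* if it occurs at any stage of any round.

On problem (1), Algorithm 1 of [11] is the unperturbed random run, and Algorithm 2 (RACQP-MIP) is a random run. Taking $r\sim\mathrm{Bin}(n,1/2)$ makes $z$ uniform. Hence every lower bound below that allows perturbation also covers a uniformly random start and independent restarts.

### 2.2 Solution quality in expectation

**Theorem 2.1.** *For any real weights and any $x^0$, an unperturbed run satisfies*

$$
\mathbb E F(x^k)\ \ge\ (1-\theta^k)\,\rho F^*+\theta^kF(x^0) \tag{3}
$$

*for a constant $\theta=\theta(n,p)\in[0,1-1/p]$, in each of the following cases:*

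*(a) the run is random and $\rho=\frac{s-1}{2n-s-1}$;*

*(b) the run is guided, $B_1$ is always a block giving the largest improvement, and $\rho=\frac{s-1}{n-s-1}$.*

The two values of $\rho$ tend to $1/(2p-1)$ and $1/(p-1)$. From a uniformly random start, $O(p\log(1/\epsilon))$ sweeps give expected gain ratio at least $\rho-\epsilon$. If $w\ge0$, then $|F|\le W\le2\,\mathrm{Cut}^*$, and (3) gives expected cut ratio at least $(1+\rho)/2-2\theta^k$ from every start.

*Proof.* Let $x^*$ be optimal and let $x$ be the current point. Write $F_D$ for the part of $F$ coming from edges inside a set $D$. Later blocks cannot decrease $F$, so it suffices to study the first block $B$.

(a) Replace $x_B$ by $x^*_B$ or by $-x^*_B$. In the average of the two objective values the edges leaving $B$ cancel, and what remains is $F_B(x^*)+F_{B^c}(x)$. Its expectation over $B$ is

$$
\frac{s(s-1)}{n(n-1)}F^*+\theta F(x),\qquad \theta=\frac{(n-s)(n-s-1)}{n(n-1)}.
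$$

The coefficient of $F^*$ equals $(1-\theta)\rho$, and induction gives (3).

(b) Let $G\ge0$ be the largest improvement available from one block. We show that

$$pG\ge\rho F^*-F(x),$$

which gives (3) with $\theta=1-1/p$.

Put $\Delta=F^*-F(x)$. Let $D_1$ be the set where $x\ne x^*$, let $D_2$ be its complement, and let $n_i=|D_i|$. If some $n_i\le s$, one block reaches $\pm x^*$ and $G=\Delta$. The claim is clear whenever $pG\ge\Delta$, so assume $n_1,n_2>s$ and $pG<\Delta$.

The edges between $D_1$ and $D_2$ contribute $-\Delta/2$ to $F(x)$. Flipping a uniformly random $s$-subset of $D_i$ therefore shows that

$$
G\ge\frac s{n_i}\Big(\Delta-4\,\frac{n_i-s}{n_i-1}F_{D_i}(x)\Big),
\qquad\text{so}\qquad
4F_{D_i}(x)\ge\frac{n_i-1}{n_i-s}(\Delta-pG).
$$

Add the two inequalities. We have $F_{D_1}(x)+F_{D_2}(x)=(F^*+F(x))/2$, and $t\mapsto(t-1)/(t-s)$ is convex for $t>s$. Hence $F^*+F(x)\ge K(\Delta-pG)$ with $K=(n-2)/(n-2s)$. Since $\rho=(K-1)/(K+1)$, this reads $pG\ge(1+1/K)(\rho F^*-F(x))$. Together with $G\ge0$, it proves the claim. ∎

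## 3 Lower Bounds for RACQP-MIP

The proof of Theorem 2.1(a) uses only one block per sweep, only two of its $2^s$ assignments, and no perturbation. In this section we show that, in the worst case, the rest of the solver adds nothing. Throughout, put

$$\kappa=\tfrac12\ \text{ for random runs},\qquad \kappa=1\ \text{ for guided runs}.$$

**Theorem 3.1.** *Fix $p\ge2$, $\epsilon>0$ and one of the two kinds of run. There are $c,C>0$ such that, for every large $n$ divisible by $p$, there exist a point $x^0$ and a graph on $n$ vertices, with degrees and positive integer weights at most $C$, having the following property. For every run from $x^0$, with probability at least $1-e^{-cn}$, all points visited in the first $e^{cn}$ rounds satisfy*

$$
\frac{F(x)}{F^*}\le\frac{\kappa}{p-\kappa}+\epsilon,\qquad
\frac{\mathrm{Cut}(x)}{\mathrm{Cut}^*}\le\frac12+\frac\kappa p+\epsilon. \tag{4}
$$

*This remains true if each block is solved only to within an additive error $cF^*$.*

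If weights of both signs are allowed, the bound on the gain ratio holds from any prescribed start, including the constant vector used in [11]. Indeed, the substitution $x_u\mapsto\sigma_ux_u$, $w_{uv}\mapsto\sigma_u\sigma_vw_{uv}$ with $\sigma\in\{-1,1\}^n$ preserves both $F$ and (2).

The proof has three steps:

1. We construct a dense instance with a large set of poor points.
2. We show that a round started in this set ends in it, whatever the value of $r$.
3. We replace the dense part by an expander.

### 3.1 Preliminaries

We use the bounded-difference inequality for permutations [8] in the following form. Let $\varphi$ be a function of one or two independent uniform permutations of $n$ objects. If a transposition in either permutation changes $\varphi$ by at most $8$, then

$$
\mathrm{Prob}\big(|\varphi-\mathbb E\varphi|\ge tn\big)\le2e^{-t^2n/256}. \tag{5}
$$

This is Azuma's inequality for the martingale that reveals the entries one at a time. A random partition and a random flipped set are each read off from one uniform permutation. A transposition changes the block, or the flip status, of at most two vertices.

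Call an event concerning one round *overwhelming* if it has probability $1-e^{-\Omega(n)}$, uniformly over the choices allowed in that round. For small $c$, a union bound shows that such events hold in all of the first $e^{cn}$ rounds with probability at least $1-e^{-cn}$. If perturbed points are reused, we take the union over all pairs consisting of a perturbation and a partition drawn after it.

### 3.2 A set that the solver cannot leave

Fix a small $\gamma>0$ and put $\delta=\gamma/(80p)$. Let $m$ be the largest even integer with $2m\le(1-\gamma)n$. Split the vertices into sets $L$ and $R$ of size $m$ and a set $Z$ of isolated vertices. The set $Z$ is needed only in Section 3.3.

Join $L$ to $R$ by a complete bipartite graph with unit weights. Add a perfect matching *inside* $L$ and another *inside* $R$, with edge weight

$$\lambda\ge\kappa s/2+\gamma n. \tag{6}$$

We call these $m$ matching edges *pairs*. Let $S_X(x)=\sum_{v\in X}x_v$, and let $U(x)$ be the number of uncut pairs. The objective is

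$$
F_\lambda(x)=-S_L(x)S_R(x)+\lambda m-2\lambda U(x). \tag{7}
$$

Let $\xi$ be a point equal to $1$ on $L$ and $-1$ on $R$, and put $M=S_L-S_R$. Then $F_\lambda(\xi)=m^2-\lambda m$, and at every point $-S_LS_R\le M^2/4$.

Progress towards $\xi$ requires leaving many pairs uncut in the same direction. The reward is quadratic in their number and the cost is linear. Condition (6) puts the break-even point just beyond the reach of one block, even when the other variables are random. A cut pair inside a block can be reversed for free, but this changes neither $S_L$ nor $S_R$.

**Lemma 3.2.** *Let a round start from a point $x$ with $U(x)\le\delta n/2$. There is an overwhelming event, determined by $z$ and the partition, on which the following holds. If each block update maximizes $F_\lambda$ to within $\delta^2n^2$, then $|S_L|,|S_R|\le3\delta n$ throughout the round, and $U\le\delta n/2$ at its end.*

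*Proof.* *The event.* For $0\le j\le p$ and $X\in\{L,R\}$, let $A_{j,X}$ be the sum of $z_u+z_v$ over the pairs in $X$ with both ends in $B_{j+1}\cup\dots\cup B_p$.

Condition on the partition. All vertices are flipped with the same probability, and a pair cut by $x$ has $x_u+x_v=0$. Hence $|\mathbb EA_{j,X}|\le2U(x)\le\delta n$. By (5), it is overwhelming that

$$|A_{j,X}|\le2\delta n\quad\text{for all } j,X. \tag{8}$$

The case $j=0$ gives $|M(z)|\le4\delta n$.

For random runs we need one more statistic. Let $C_j$ be a sum over the pairs $\{u,v\}$ with $u\in B_j$ and $v\notin B_j$. The term for such a pair is $\xi_uz_v$ if $v$ is in a later block, and $-\xi_uz_u$ if $v$ is in an earlier block.

Conditionally on $z$, we have $\mathbb EC_j=(q_+-q_-)M(z)$. Here $q_+,q_-\in[0,1/p]$ are the probabilities that a given vertex lies in $B_j$ and its partner lies in a later, respectively earlier, block. Thus $|\mathbb EC_j|\le2\delta n$ when $|M(z)|\le4\delta n$. By (5), it is overwhelming that

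$$|C_j|\le3\delta n\quad\text{for all } j. \tag{9}$$

*The sweep.* Say that a pair *touches* a block if it has an end in that block. Call a pair *spoiled* once the update of a block that it touches has left it uncut. We show by induction on $j$ that block $j$ spoils at most $\delta n/(2p)$ pairs.

Consider the point just before block $j$. Change it on $B_j$ so that all pairs touching $B_j$ are cut, and call the result $\hat x$. Any other pair lies entirely in later blocks, or is cut, or is spoiled. At most $\delta n/2$ pairs are spoiled, so (8) gives

$$|S_L(\hat x)|,\ |S_R(\hat x)|\le3\delta n. \tag{10}$$

Let $x'$ be the result of the actual update. Among the pairs that touch $B_j$ and are uncut in $x'$, let $b_+$ agree with $\xi$ and let $b_-$ agree with $-\xi$. Put $b=b_++b_-$ and $\tau=|b_+-b_-|$. Then

$$U(x')=U(\hat x)+b,\qquad M(x')=M(\hat x)+2(b_+-b_-).$$

We claim that

$$\tau\le\min\{b,\ \kappa s+2\delta n\}. \tag{11}$$

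For guided runs this follows from $\tau\le b\le s$.

For random runs, let $a$ be the number of pairs with exactly one end in $B_j$, and let $C'$ be the sum of $\xi_vx'_v$ over their outside ends $v$. An outside end in a later block still has the value $z_v$. An outside end in an earlier block has the value $-z_u$, where $u$ is its partner, unless the pair was spoiled before block $j$. So (9) gives $|C'|\le4\delta n$.

Each of these $a$ pairs can be uncut only with the sign of its outside end, and at most $(s-a)/2$ pairs lie inside $B_j$. Therefore

$$b_\pm\le\frac{s-a}2+\frac{a\pm C'}2\le\frac s2+2\delta n,$$

which proves (11).

From (10) and (11),

$$-S_L(x')S_R(x')\le(3\delta n+\tau)^2\le9\delta^2n^2+b(\kappa s+8\delta n).$$

Using (6), (7) and (10), we obtain

$$
F_\lambda(x')-F_\lambda(\hat x)\le18\delta^2n^2-b(2\lambda-\kappa s-8\delta n)\le18\delta^2n^2-\gamma nb.
$$

The left side is at least $-\delta^2n^2$, because $\hat x$ was available to the update. Thus $b\le19\delta^2n/\gamma\le\delta n/(2p)$, which completes the induction.

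After block $j$, the sum $S_X$ differs from $A_{j,X}$ only through spoiled pairs, so $|S_X|\le3\delta n$. After block $p$ every uncut pair is spoiled, so $U\le\delta n/2$. ∎

*Proof of Theorem 3.1.* By [7], for every $d\ge3$ and every $m$ there is a sum $P$ of $d$ permutation matrices of order $m$ such that

$$\|P-\tfrac dm ee^T\|_2\le2\sqrt{d-1}.$$

Take $d=\lceil4\delta^{-4}\rceil$ and use the entries of $P$ as the weights between $L$ and $R$. Give the pairs the weight $\omega=\lceil d(\kappa s/2+\gamma n)/m\rceil$. All degrees and weights are then bounded in terms of $p$ and $\gamma$.

The number $\lambda=\omega m/d$ satisfies (6), and the objective $F$ of the new graph obeys

$$\Big|\frac mdF(x)-F_\lambda(x)\Big|\le\frac{2m^2}{\sqrt d}\le\frac{\delta^2n^2}4\quad\text{for all }x.$$

Also $\frac mdF^*\le\frac mdW=m^2+\lambda m\le n^2$. For $c\le\delta^2/2$, an update that is within $cF^*$ of optimal for $F$ is therefore within $\delta^2n^2$ of optimal for $F_\lambda$.

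Let $x^0$ cut all pairs. By Lemma 3.2 and the union bound, with probability at least $1-e^{-cn}$ every point visited in $e^{cn}$ rounds satisfies

$$\tfrac mdF(x)\le\lambda m+10\delta^2n^2,\qquad\text{whereas}\qquad\tfrac mdF^*\ge\tfrac mdF(\xi)=m^2-\lambda m.$$

As $n\to\infty$ and then $\gamma\to0$, we have $m/n\to1/2$ and $\lambda/m\to\kappa/p$. The resulting bounds on the gain and cut ratios tend to $\kappa/(p-\kappa)$ and $1/2+\kappa/p$. ∎

### 3.3 Maximum Bisection problem

Now let $n$ be even, impose $e^Tx=0$, and let $F^*$ and $\mathrm{Cut}^*$ denote the constrained optima. RAC-ADMM minimizes

$$-F(x)-y\,e^Tx+\tfrac\beta2(e^Tx)^2$$

over each block in turn, and then sets $y\leftarrow y-\beta e^Tx$. The partial Lagrangian variant of [11] instead imposes $e^Tx=0$ in every sub-problem. As in [11], a perturbation is now a *swap*, which flips $r$ uniformly chosen vertices of each sign. A suitable random $r$ produces a uniformly random bisection.

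**Corollary 3.3.** *Consider random runs with exact block solves and swap perturbations.*

*(a) The bounds (4) with $\kappa=1/2$ hold on the same graph from a feasible $x^0$, with the probability and number of rounds stated in Theorem 3.1. They hold for RAC-ADMM with $y^0=0$ and any $\beta>0$, and for the partial Lagrangian variant.*

*(b) On every instance and from every feasible $x^0$, the unperturbed partial Lagrangian variant satisfies the bound of Theorem 2.1(a) up to an additive loss of $16pW/\sqrt s$.*

In the hard instance $W=O(F^*)$, so the two parts match asymptotically.

*Proof.* (a) Choose $x^0$ and $\xi$ to be balanced on $Z$, so that both are feasible. A swap applied to a bisection flips all vertices with equal probability. It can be generated by taking the first $r$ vertices of each sign in a random order, and a transposition then changes at most four flips. So the proof of Lemma 3.2 is unchanged.

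The point $z$ is feasible, so (8) gives $|S_Z(z)|\le4\delta n$. Since $|Z|/p\ge80\delta n$, by (5) it is also overwhelming that

$$|Z\cap B_j|\ge79\delta n,\qquad|S_{Z\cap B_j}(z)|\le3\delta n\qquad\text{for all }j.$$

Suppose inductively that $y=0$ and that every update so far has returned a feasible point which maximizes $F$ over all assignments of its block. By Lemma 3.2 and feasibility, the current point has $|S_Z|\le6\delta n$. Hence $|S_{Z\setminus B_j}|\le9\delta n$.

Take any unconstrained maximizer of $F$ over $B_j$. By Lemma 3.2 it has $|S_L+S_R|\le6\delta n$, so its coordinates outside $Z\cap B_j$ have a sum of absolute value at most $15\delta n$. This sum has the parity of $|Z\cap B_j|$, because $n$ is even. We can therefore reset the isolated vertices in $B_j$ to make the point feasible without changing $F$.

Consequently, in both variants, the solutions of the sub-problem are exactly the feasible points among the unconstrained maximizers. The multiplier stays at zero, the induction continues, and the proof of Theorem 3.1 applies.

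(b) Let $x^*$ be an optimal bisection. In the proof of Theorem 2.1(a), the two candidate points have coordinate sum $t=\pm a^*-a$, where $a=S_B(x)$ and $a^*=S_B(x^*)$.

Restore feasibility by flipping $|t|/2$ uniformly chosen vertices of $B$ that have the sign of $t$. There are enough such vertices because $|a|\le s$, and there are at least $(s-|a^*|)/2$ of them. Given $B$, each vertex is thus flipped with probability at most $2(|a|+|a^*|)/s$. This bound is trivial if $|a^*|>s/2$.

Both $a$ and $a^*$ have mean zero and variance at most $s$. So each vertex is flipped with overall probability at most $4/\sqrt s$, and the repair costs at most $16W/\sqrt s$ in expectation. Summing over the rounds multiplies this loss by at most $1/(1-\theta)\le p$. ∎

### 3.4 RAC-ADMM vs. RP-ADMM

Cyclic ADMM and RP-ADMM keep a single block composition. If it is chosen without regard to the instance, no positive gain ratio can be guaranteed.

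**Proposition 3.4.** *Fix $p\ge2$ and $\epsilon>0$. For every large $n$ and every composition into $p$ equal blocks, there are nonnegative weights and a point $x^0$ with the following property. In any run that uses these blocks, in any orders and with any random flips as in (2), with probability $1-e^{-\Omega(n)}$ all points visited in $e^{\Omega(n)}$ rounds have gain ratio at most $\epsilon$ and cut ratio at most $1/2+\epsilon$.*

*Proof.* Use (7) with $L$ inside one block and $R$ inside another. Let $m$ now be the largest even integer not exceeding $s$, let $\lambda=\gamma n$, and let $x^0$ cut all pairs.

After a point that cuts all pairs is perturbed, it is overwhelming by (5) that $|S_L|,|S_R|<\lambda$. With $R$ fixed, the objective separates over the pairs in $L$. A cut pair contributes $\lambda$, and an uncut pair contributes at most $2|S_R|-\lambda<\lambda$. The same holds with $L$ and $R$ exchanged. So the sweep cuts all pairs again, and $F\le\lambda m+\lambda^2$ throughout. Since $F^*\ge m^2-\lambda m$ and $W=m^2+\lambda m$, a small $\gamma$ gives the claim. ∎

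## 4 Maximum Cut Problem

In Theorem 3.1 the good solution $\xi$ leaves all pairs uncut, so its bound on the cut ratio is weaker than its bound on the gain ratio. In this section we close the gap for unperturbed runs. For perturbed random runs we reduce it to $O(p^{-2})$. We assume that $4p$ divides $n$.

### 4.1 Runs without perturbation

Here a single poor local optimum suffices, in the spirit of [6].

**Example 4.1.** Let $p>2\kappa$, let $\gamma>0$ be small, and put $\eta=1-2\kappa/p-3\gamma$. Take classes $V_1,\dots,V_4$ of size $n/4$. Join $V_1$ to $V_2$, and $V_3$ to $V_4$, completely with weight $1$. Join $V_2$ to $V_3$, and $V_4$ to $V_1$, completely with weight $\eta$. The graph is bipartite, and the point $x^0$ with signs $(+,-,-,+)$ on the four classes has cut ratio $1/(1+\eta)$.

Flip a fraction $t_i$ of each $V_i$, and put $a=t_1+t_2$ and $a'=t_3+t_4$. The change in the cut, divided by $(n/4)^2$, is at most

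$$
\eta(a+a')-(a-2t_1t_2)-(a'-2t_3t_4)\le a\big(\tfrac a2-1+\eta\big)+a'\big(\tfrac{a'}2-1+\eta\big).
$$

For flips inside one block we have $a,a'\le4\kappa/p+4\gamma$. This always holds in guided runs, and it is overwhelming in random runs by (5). Every nonempty flip then decreases the cut, so an unperturbed run stays at $x^0$ for $e^{\Omega(n)}$ rounds with probability $1-e^{-\Omega(n)}$.

As $\gamma\to0$, the cut ratio tends to $p/(2p-2\kappa)$, matching Theorem 2.1. In the excluded case $p=2$, $\kappa=1$, that theorem already gives ratio $1$.

### 4.2 Runs with perturbation

**Theorem 4.2.** *Fix $p\ge2$ and $\epsilon>0$. There is $c>0$ such that, for every large $n$ divisible by $4p$, there exist nonnegative weights and a point $x^0$ with the following property. For every random run from $x^0$, with probability at least $1-e^{-cn}$, all points visited in the first $e^{cn}$ rounds have cut ratio at most*

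$$\frac{p^2+p+8}{2p^2+p+6}+\epsilon\ <\ \frac p{2p-1}+\frac9{4p^2}+\epsilon .$$

We now place the heavy edges *between* $L$ and $R$, where $\xi$ cuts them. Reversing a heavy edge then changes $M$, so we tie the heavy edges together two at a time by light edges. One sweep no longer restores all of these edges. The invariant $U\le\delta n/2$ is therefore replaced by an approximate symmetry of the current point.

*Proof.* *The instance.* Put $\alpha=1/p$, $q=\alpha^3/2$ and $\delta=q\gamma/(512p)$, with $\gamma>0$ small. Divide the vertices into $N=n/4$ paths $(v_1,v_2,v_3,v_4)$, with $v_1,v_4\in L$ and $v_2,v_3\in R$. Join $L$ to $R$ completely with unit weights. In each path add the weight $h$ to $v_1v_2$ and $v_3v_4$, and the weight $\ell$ to $v_2v_3$, where

$$h=(\tfrac14\alpha+\tfrac32\alpha^2+2\gamma)n,\qquad\ell=(\alpha^2+\gamma)n.$$

Then $F=-S_LS_R+\sum_{\text{paths}}g$, where a path in state $a\in\{-1,1\}^4$ has

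$$g(a)=-h(a_1a_2+a_3a_4)-\ell a_2a_3.$$

The *ground states* $\pm(1,-1,1,-1)$ contribute zero to $S_L$ and $S_R$. Let $x^0$ put every path in a ground state. Define $\xi$ and $M$ as before.

Suppose $g$ is maximized over a subset $I$ of the four coordinates. Since $h>\ell>0$, a maximizer cuts every heavy edge that touches $I$. If $I$ contains a whole heavy edge, it also cuts the light edge. These conditions determine the maximizer uniquely unless $I$ is the whole path, in which case the maximizers are the two ground states.

The *pattern* $\pi\in\{1,\dots,p\}^4$ of a path lists the blocks of its vertices. Let $\Phi_j(a,\pi)$ be the state reached from $a$ by maximizing $g$ alone over blocks $1,\dots,j$ in turn. For constant patterns we fix one ground state; the choice affects none of the estimates below.

*The symmetry.* Put $\iota a=(-a_4,-a_3,-a_2,-a_1)$, and let $\iota$ act on patterns and on sets of flipped positions by reversal. This involution preserves $g$ and fixes both ground states. Hence $\Phi_j(\iota a,\iota\pi)=\iota\Phi_j(a,\pi)$.

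For a vector $\mu$ indexed by a set on which $\iota$ acts, define

$$\mathrm{as}(\mu)=\sum_a|\mu(a)-\mu(\iota a)|.$$

This seminorm is at most $2\|\mu\|_1$. It does not increase when $\mu$ is pushed forward by a map that commutes with $\iota$.

Let $\mu_x$ be the empirical distribution of the path states in $x$. Our invariant is $\mathrm{as}(\mu_x)\le\delta$, and it holds at $x^0$.

*The event.* Let a round start from such an $x$, and consider the empirical distribution of the triples (state, flipped positions, pattern). Its expectation is the product of $\mu_x$ and two reversal-invariant laws. By (5), applied to the count of each triple, it is overwhelming that the distribution is within $q\delta/4$ of this product in $\ell_1$. For large $n$, a pattern is constant with probability at least $q$.

Let $\mu$ be the empirical distribution of (state in $z$, pattern), and let $\mu'$ be its restriction to nonconstant patterns. Flipping commutes with $\iota$, so

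$$\mathrm{as}(\mu)\le2\delta,\qquad\mathrm{as}(\mu')\le(1-q)\delta+q\delta/2. \tag{12}$$

It is also overwhelming that each block contains at most $(\alpha^2+\delta)n/2$ heavy edges.

If a function $\varphi(a,\pi)$ changes sign under $\iota$ and satisfies $|\varphi|\le4$, then (12) gives

$$\Big|\sum_{\text{paths}}\varphi\Big|\le2N\,\mathrm{as}(\mu)\le\delta n. \tag{13}$$

This applies to the contributions of $\Phi_j$ to $S_L$ and to $S_R$. It also applies to the contribution to $M$ of those coordinates of $\Phi_{j-1}$ that lie outside $B_j$.

*The sweep.* Call a path *spoiled* once a block update has left it in a state that does not maximize $g$ over that block. We show by induction that each block spoils at most $16\delta^2n/\gamma$ paths. The total is then at most $q\delta n/32\le\delta n/8$.

Let $x'$ be the result of block $j$. Let $\hat x$ be obtained instead by maximizing $g$ on every path over that block. On a path contained in $B_j$, choose a ground state that is not the negative of its state in $x'$.

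A spoiled path changes each sum in (13) by at most $8$. Hence $|S_L(\hat x)|,|S_R(\hat x)|\le2\delta n$, and the part of $M$ outside $B_j$ has absolute value at most $2\delta n$.

Suppose $x'$ differs from $\hat x$ at exactly one end of $b$ heavy edges, and at both ends of $t$ heavy edges. Then $2t\le(\alpha^2+\delta)n$, and

$$|M(x')|/2\le2\delta n+\tau,\qquad\tau=\min\{b+2t,\ s/2\}.$$

Since $\tau^2\le\tau b+2t\tau\le\frac s2b+2t(b+2t)$, it follows that

$$-S_L(x')S_R(x')\le4\delta^2n^2+\tfrac s2b+(\alpha^2+5\delta)n(b+2t). \tag{14}$$

Next we bound the loss in $g$ on each path when passing from $\hat x$ to $x'$. Each of the $b$ heavy edges goes from cut to uncut, and no path has both heavy edges reversed.

- If no heavy edge of the path is reversed, each newly uncut heavy edge costs at least $2(h-\ell)$.
- If one heavy edge is reversed, then $\hat x$ cuts the light edge. The loss is $2\ell$ if the other heavy edge is unchanged, and at least $2h$ otherwise.

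The total loss is thus at least

$$2(h-\ell)b+2\ell t\ge\tfrac s2b+(\alpha^2+\gamma)n(b+2t).$$

Combining this with (14) and $5\delta\le\gamma/2$ gives

$$0\le F(x')-F(\hat x)\le8\delta^2n^2-\tfrac12\gamma n(b+2t).$$

So $b+2t\le16\delta^2n/\gamma$, which completes the induction.

*Conclusion.* Under $\Phi_p$, paths with constant patterns end in states fixed by $\iota$. By (12), the empirical distribution of $\Phi_p$ therefore has asymmetry at most $(1-q/2)\delta$. Each spoiled path adds at most $4/N$, for a total of at most $q\delta/2$. So the invariant holds at the end of the round.

By (13) and the bound on spoiled paths, every visited point has $|S_L|,|S_R|\le2\delta n$. Therefore

$$\mathrm{Cut}(x)\le\frac{n^2}8+2\delta^2n^2+\frac n4(2h+\ell),\qquad \mathrm{Cut}^*\ge\mathrm{Cut}(\xi)=\frac{n^2}4+\frac{nh}2.$$

As $\gamma\to0$, the quotient of these bounds tends to

$$\frac{1+\alpha+8\alpha^2}{2+\alpha+6\alpha^2}=\frac{p^2+p+8}{2p^2+p+6}.$$

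This exceeds $p/(2p-1)$ by $(9p-8)/(4p^3+11p-6)<9/(4p^2)$. ∎

## 5 Summary

We have determined the worst-case gain ratio of randomly assembled block optimization on problem (1), for a fixed number of blocks and subexponentially many sweeps. The bounds concern constructed instances and do not conflict with the benchmark results of [11]. Their consequences, and the questions they leave open, are as follows.

- Random assembly raises the worst-case gain ratio from $0$, for blocks fixed before the instance, to $1/(2p-1)$. It comes within $\epsilon$ of this value after $O(p\log(1/\epsilon))$ sweeps.
- Random perturbations, restarts and exponentially many further sweeps do not raise this constant. For Max-Bisection with zero initial multiplier, tuning $\beta$ does not raise it either.
- The best guided grouping with $2p$ blocks has the same constant as random assembly with $p$ blocks. In the worst case, smart grouping is therefore worth exactly a doubling of the block size.
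- Even with an exact solver for half of the variables, the worst-case cut ratio of a random run is at most $3/4$. This is below the ratio $0.878$ that semidefinite programming achieves in polynomial time [4].
- The cut ratio of perturbed random runs is determined only to within $9/(4p^2)$, and our lower bound from the constant starting vector needs weights of both signs. We do not treat perturbations that select vertices using the graph, or groupings chosen after the perturbed point has been seen.

## References

[1] B. Barak, M. Hardt, T. Holenstein and D. Steurer, *Subsampling mathematical relaxations and average-case complexity*, SODA, 2011.

[2] M. Booth, S. P. Reinhardt and A. Roy, *Partitioning optimization problems for hybrid classical/quantum execution*, D-Wave technical report, 2017.

[3] M. Charikar and A. Wirth, *Maximizing quadratic programs: extending Grothendieck's inequality*, FOCS, 2004.

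[4] M. X. Goemans and D. P. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. ACM, 42 (1995).

[5] O. Goldreich, S. Goldwasser and D. Ron, *Property testing and its connection to learning and approximation*, J. ACM, 45 (1998).

[6] S. Khanna, R. Motwani, M. Sudan and U. Vazirani, *On syntactic versus computational views of approximability*, SIAM J. Comput., 28 (1998).

[7] A. W. Marcus, D. A. Spielman and N. Srivastava, *Interlacing families IV: bipartite Ramanujan graphs of all sizes*, SIAM J. Comput., 47 (2018).

[8] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, 1989.

[9] C. Mendler-Dünner and A. Lucchi, *Randomized block-diagonal preconditioning for parallel learning*, arXiv:2006.13591, 2020.

[10] K. Mihić, K. Ryan and A. Wood, *Randomized decomposition solver with the quadratic assignment problem as a case study*, INFORMS J. Comput., 30 (2018).

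[11] K. Mihić, M. Zhu and Y. Ye, *Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization*, arXiv:1903.01786, 2019.

[12] R. Sun, Z.-Q. Luo and Y. Ye, *On the efficiency of random permutation for ADMM and coordinate descent*, Math. Oper. Res., 45 (2020).

[13] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan and B. Recht, *Breaking locality accelerates block Gauss-Seidel*, arXiv:1701.03863, 2017.

[14] Z. Zhou, Y. Du, X. Tian and D. Tao, *QAOA-in-QAOA: solving large-scale MaxCut problems on small quantum machines*, arXiv:2205.11762, 2022.
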